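\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\att}{\mathrm{attacker}}
\newcommand{\mess}{\mathrm{message}}
\newcommand{\ev}{\mathrm{event}}
\newcommand{\mev}{\mathrm{m\text{-}event}}
\newcommand{\goal}{\mathrm{goal}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\fn}{\mathit{fn}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\solve}{\mathsf{solve}}
\newcommand{\deriv}{\mathsf{deriv}}
\newcommand{\reach}{\mathsf{derivable}}
\newcommand{\simp}{\mathit{simplify}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Fnot}{\mathcal{F}_{\mathrm{not}}}
\newcommand{\Fme}{\mathcal{F}_{\mathrm{me}}}
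\newcommand{\tr}[1]{[\![#1]\!]}
\newcommand{\out}[2]{\overline{#1}\langle #2\rangle}
\newcommand{\pev}{\mathtt{event}}
\newcommand{\repl}[2]{{!^{#1}#2}}
\newcommand{\res}[2]{(\nu #1{:}#2)}
\newcommand{\letg}{\mathit{let}\ x=g(M_1,\ldots,M_n)\ \mathit{in}\ P\ \mathit{else}\ Q}

\title{A Short Soundness Proof for the\\
Horn Clause Verification of Correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Blanchet's method for proving correspondences in security protocols
translates a process into Horn clauses and runs a two-phase resolution
algorithm on them. Its main theorem says that, if the algorithm returns
without error, then every instance of the query that holds in an execution
is concluded by a returned clause whose required events have been executed.
We give a short, self-contained proof of this theorem for the original
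calculus and algorithm. It covers every admissible selection function and
all the simplifications, including data decomposition and secrecy
assumptions. We build one interpretation from the clauses that have no
selected hypothesis. One minimal-counterexample argument shows that it
satisfies the clauses of both phases, and one invariant shows that it
contains the facts of the execution. No type system and no normal form for
derivations is needed.
\end{abstract}

\section{Introduction}

Many requirements on security protocols say that one event cannot happen
unless certain others have happened. Such requirements are called
correspondences~\cite{WL93}, and authentication is the standard example.
Blanchet~\cite{B08} showed how to verify them automatically, for
arbitrarily many sessions, against a Dolev-Yao adversary~\cite{DY83}. His
method, implemented in ProVerif, turns the protocol into Horn clauses,
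saturates these clauses by resolution, and then searches backwards from a
query. The result that links the output of this computation to the
executions of the protocol is the main theorem of his
paper~\cite[Theorem~2]{B08}.

Our purpose is to give a simpler proof of that theorem. The difficulty lies
less in resolution itself than in what surrounds it. The solver splits
tuples into their components, cuts branches of its search by subsumption,
and discards clauses on the strength of secrecy assumptions. These
assumptions are checked only afterwards, by the same solver, which uses
them again during the check.

Our proof treats all of this at once. We collect in a single set the
clauses kept by the saturation, by the search for the query, and by the
searches that check the assumptions. Those without a selected hypothesis
generate an interpretation $\cM$. If some clause of the set were false in
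$\cM$, we could pick a false instance whose hypotheses are as cheap to
derive as possible. One resolution step gives a cheaper false instance, and
no simplification can hide it. Hence $\cM$ satisfies all these clauses, and
the initial ones too. An induction on executions then shows that $\cM$
contains every fact of the execution at hand, and the theorem follows.

The proof uses only elementary properties of unification. As
in~\cite{B08}, the theorem presupposes that the solver terminates and
accepts the secrecy assumptions. We do not revisit the other results of
that paper, on termination, injective and nested correspondences, and
extensions of the calculus.

\paragraph{Comparison with the Original Proof}
The proof in~\cite{B08} has three parts. Correctness of the clauses
(Theorem~1 there) is sketched with a type system adapted from~\cite{AB05},
through typability of the adversary, typability of the protocol, a
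substitution lemma, and subject reduction. Correctness of saturation
(Lemma~2 there) uses a sort system and a normal form of ``data-decomposed''
derivations, which must be shown to survive resolution, subsumption, and
each simplification. Correctness of the search (Lemma~3 there) needs a
second transformation, on ``almost-data-decomposed'' derivations. Both
transformations must allow for ending with a derivation of a different
fact, one that was assumed underivable. These two lemmas also include
converse implications, which the main theorem does not need and which we do
not reprove.

Here, one numerical identity, equation~\eqref{eq:data}, replaces the normal
forms, and one minimum replaces both transformations. A secrecy assumption
becomes one more clause that competes for this minimum. Lemma~\ref{lem:open}
is used twice: it lets us treat the adversary like any other process, and it
supplies the restriction on the shape of clauses for which the sort system
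was needed.

We keep several ideas from~\cite{B08}: the number of nodes of a derivation
as the decreasing quantity, and the use of a new predicate for the
conclusion of a search. Lemma~\ref{lem:open} is a clause-level counterpart
of the typability of the adversary, and the invariant of
Lemma~\ref{lem:trace} is close to the hypothesis used to type the
protocol~\cite{AB05,B08}.

\paragraph{Related Work}
Building a candidate model from a saturated set and reducing a minimal
counterexample is the method of Bachmair and Ganzinger~\cite{BG01}.
Completeness of resolution with free selection is known
from~\cite{N95,L97,BG01}; we do not invoke it, since we must account for
the simplifications that are specific to protocols. Recording answers in a
dedicated literal goes back to Green~\cite{G69}.

Weidenbach~\cite{W99} applied saturation to security protocols.
Selinger~\cite{S01} used first-order models as proofs of protocol
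correctness, and Goubault-Larrecq~\cite{GL10} studied how to extract and
check finite ones. We share their view of a model as an invariant.

Blanchet, Cheval, and Cortier~\cite{BCC22} extended ProVerif with lemmas,
induction, and natural numbers, and Cheval, Moreira, and Ryan~\cite{CMR23}
extended its saturation procedure further. Their soundness results concern
richer algorithms than the one considered here. For the basic resolution
algorithm, Blanchet's 2022 overview~\cite{B22} refers back to Lemma~2 of
the original paper. We claim no novelty for the general techniques above,
nor for arguing by a direct invariant on executions. Our contribution is
the way they are combined to prove the complete theorem.

\paragraph{Outline}
Section~\ref{sec:calculus} recalls the calculus. Section~\ref{sec:horn}
recalls the clauses and relates their models to executions.
Section~\ref{sec:solve} recalls the solver and proves the main theorem.
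Section~\ref{sec:corresp} applies it to correspondences, and
Section~\ref{sec:concl} concludes. The four lemmas are proved in full in
the appendices. The calculus, the clauses, and the algorithm are those
of~\cite{B08}.

\section{The Process Calculus}\label{sec:calculus}

\subsection{Syntax and Instrumentation}

Terms are built from names $a$ and ordinary variables $x$ with constructors
$f$. Each destructor $g$ has a finite set of rules
$g(N_1,\ldots,N_n)\to N$. These rules contain no names, and every variable
of $N$ occurs in some $N_k$. We write $g(M_1,\ldots,M_n)\to M'$ for any
instance of a rule. Constructors and destructors are either public or
private. The theorem is about \emph{instrumented} processes:
\begin{align*}
P,Q ::={}& 0 \;\big|\; (P\mid Q) \;\big|\; \repl{i}{P} \;\big|\;
\res{a}{\ell}P \;\big|\; M(x).P \;\big|\; \out{M}{N}.P \\
&\big|\; \pev(M).P \;\big|\; \letg .
\end{align*}
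The replication binds the \emph{session variable} $i$, and $\ell$ is the
\emph{label} of the restriction. An equality test is the application of the
public destructor $\mathit{equal}(x,x)\to x$. Its semantics and translation
in~\cite{B08} are those of this application, so it needs no separate case.

Fix a closed process $P_0$ and a finite set of names $\Init$. An
\emph{$\Init$-adversary} is a closed process $Q$ without events whose free
names are in $\Init$ and whose constructors and destructors are public. The
instrumented versions $P'_0$ of $P_0$ and $Q'$ of $Q$ give each replication
its own session variable. A restriction of $a$ has the label $a[t,s]$ in
$P'_0$ and $b_0[a[s]]$ in $Q'$. Here $s$ lists the session variables bound
above the restriction, $t$ lists the variables bound above it by inputs and
non-deterministic destructors, and $b_0$ is a reserved symbol. We take all
bound names and variables to be distinct from one another and from the free
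ones.

\emph{Patterns} are the first-order terms
\[p ::= x \mid i \mid \lambda \mid a[p_1,\ldots,p_n] \mid f(p_1,\ldots,p_n),\]
where $\lambda$ ranges over \emph{session constants} and the $a$ in
$a[\ldots]$ is a function symbol, possibly $b_0$. A map on names and
variables extends homomorphically to terms and labels. It leaves function
symbols and session constants unchanged.

\subsection{Operational Semantics}

A configuration $S,E,\cP$ consists of a set $S$ of unused session
constants, a map $E$ from names to closed patterns, and a multiset $\cP$ of
closed processes whose free names are in $\dom(E)$. A reduction rewrites
one or two members of $\cP$ as follows.
\begin{align}
&0 \to \text{no process} \tag{Nil}\\
&(P\mid Q) \to P,\ Q \tag{Par}\\
&\repl{i}{P} \to P\{\lambda/i\},\ \repl{i}{P}
  \qquad\text{removing $\lambda$ from $S$} \tag{Repl}\\
&\res{a}{\ell}P \to P\{a'/a\}
  \qquad\text{adding $a'\mapsto E(\ell)$ to $E$, for $a'\notin\dom(E)$}
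  \tag{Res}\\
&\out{K}{L}.Q,\ K(x).P \to Q,\ P\{L/x\} \tag{I/O}\\
&\pev(M).P \to P \tag{Event}
\end{align}
In addition, $\letg$ reduces to $P\{M'/x\}$ if $g(M_1,\ldots,M_n)\to M'$
(Destr~1), and to $Q$ if there is no such $M'$ (Destr~2).

A \emph{trace of $P_0$ against $Q$} is a sequence of reductions
\[\cT = S_0,E_0,\{P'_0,Q'\}\to^* S',E',\cP'\]
such that $\fn(P'_0)\cup\Init\subseteq\dom(E_0)$ and $E_0(a)=a[\,]$ on
$\dom(E_0)$. The final map $E'$ extends all earlier ones. The trace
\emph{satisfies}
\begin{itemize}
\item $\mess(E'(K),E'(L))$ if one of its (I/O) steps sends $L$ on $K$;
\item $\att(E'(L))$ if one of its (I/O) steps sends $L$ on a name in $\Init$;
\item $\ev(E'(M))$ if one of its steps executes $\pev(M)$.
\end{itemize}

\section{From Processes to Horn Clauses}\label{sec:horn}

\subsection{Generation of Horn Clauses}

The \emph{facts} are $\att(p)$, $\mess(p,p')$, $\ev(p)$, and $\mev(p)$. The
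last one is used as a hypothesis, to require that an event has been
executed. A \emph{clause} $H\Rightarrow C$ has a finite multiset $H$ of
facts as hypotheses and a fact $C$ as conclusion. Clauses are identified up
to renaming of variables.

Substitutions may map any variable to any pattern. A substitution is
\emph{closed} if it maps every variable to a closed pattern. We choose most
general unifiers $\mu$ to be idempotent, so that $\sigma\mu=\sigma$ for
every unifier $\sigma$ of the same equations.

The clauses for the attacker are the following, where $f$ ranges over
public constructors and $g(N_1,\ldots,N_n)\to N$ over rules of public
destructors.
\begin{align}
&\att(a[\,])\qquad\text{for } a\in\Init \tag{Init}\\
&\att(b_0[x]) \tag{Rn}\\
&\att(x_1)\wedge\cdots\wedge\att(x_n)\Rightarrow\att(f(x_1,\ldots,x_n))
  \tag{Rf}\\
&\att(N_1)\wedge\cdots\wedge\att(N_n)\Rightarrow\att(N) \tag{Rg}\\
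&\mess(x,y)\wedge\att(x)\Rightarrow\att(y) \tag{Rl}\\
&\att(x)\wedge\att(y)\Rightarrow\mess(x,y) \tag{Rs}
\end{align}
A process is translated relative to hypotheses $H$ and to a map $\rho$ from
the names and variables in scope to patterns:
\begin{align*}
\tr{0}\rho H &= \emptyset\\
\tr{P\mid Q}\rho H &= \tr{P}\rho H\cup\tr{Q}\rho H\\
\tr{\repl{i}{P}}\rho H &= \tr{P}(\rho[i\mapsto i])H\\
\tr{\res{a}{\ell}P}\rho H &= \tr{P}(\rho[a\mapsto\rho(\ell)])H\\
\tr{M(x).P}\rho H &= \tr{P}(\rho[x\mapsto x])(H\wedge\mess(\rho(M),x))\\
\tr{\out{M}{N}.P}\rho H &= \tr{P}\rho H
   \cup\{H\Rightarrow\mess(\rho(M),\rho(N))\}\\
\tr{\pev(M).P}\rho H &= \tr{P}\rho(H\wedge\mev(\rho(M)))
   \cup\{H\Rightarrow\ev(\rho(M))\}.
\end{align*}
The translation of $\letg$ is the union of $\tr{Q}\rho H$ and of the sets
\[\tr{P}((\mu\rho)[x\mapsto\mu N])(\mu H),\]
one for each rule $g(N_1,\ldots,N_n)\to N$ such that the equations
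$\rho(M_k)=N_k$ have a most general unifier $\mu$. Variables are renamed
apart: those of the rule, and the one introduced at a replication or an
input, do not occur in the image of $\rho$ or in $H$.

For a closed process $P$, let $\tr{P}=\tr{P}\rho\,\emptyset$, where
$\rho(a)=a[\,]$ for $a\in\fn(P)$. The set $\cR_0$ of \emph{initial clauses}
consists of $\tr{P'_0}$ and the clauses for the attacker.

\subsection{Correctness}

An \emph{interpretation} is a set $I$ of closed facts. It \emph{satisfies}
$H\Rightarrow C$ if $\sigma C\in I$ for every closed $\sigma$ that sends
all facts of $H$ into $I$; we write the latter condition
$\sigma H\subseteq I$. Our first lemma says that the clauses of a process
hold automatically if the attacker has all the resources of that process.

\begin{lemma}[Processes without secrets]\label{lem:open}
Let $P$ be $P'_0$ or $Q'$, and let $I$ be an interpretation such that:
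\begin{enumerate}
\item $I$ satisfies \textup{(Rl)}, \textup{(Rs)}, and the clauses
\textup{(Rf)} and \textup{(Rg)} for the constructors and destructors that
occur in $P$, whether public or not;
\item $\att(p)\in I$ when $p=a[\,]$ for some $a\in\fn(P)$, and when $p$ is
a closed instance of a label of $P$;
\item if $P$ contains an event, then $I$ contains all closed facts $\ev(p)$.
\end{enumerate}
Then $I$ satisfies $\tr{P}$.
\end{lemma}

In particular, a model of $\cR_0$ also satisfies the translation of every
adversary. A single invariant therefore serves for both sides of an
execution, and gives the next lemma. Both lemmas are proved in
Appendix~\ref{app:clauses}.

\begin{lemma}[Models contain traces]\label{lem:trace}
Let $\cT$ be a trace of $P_0$ against an $\Init$-adversary. Suppose that
$I$ satisfies $\cR_0$ and contains $\mev(p)$ whenever $\cT$ satisfies
$\ev(p)$. Then $I$ contains every fact satisfied by $\cT$.
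\end{lemma}

\section{Solving Algorithm}\label{sec:solve}

\subsection{The Basic Algorithm}

Let $R=(H\Rightarrow C)$ and $R'=(F_0\wedge H'\Rightarrow C')$ have disjoint
variables. If $C$ and $F_0$ have a most general unifier $\mu$, the
\emph{resolvent} $R\circ_{F_0}R'$ is $\mu H\wedge\mu H'\Rightarrow\mu C'$.
A clause $H_1\Rightarrow C_1$ \emph{subsumes} $H_2\Rightarrow C_2$ if, for
some $\tau$, we have $\tau C_1=C_2$ and $\tau H_1$ is a sub-multiset of
$H_2$.

The facts $\mev(p)$, and $\att(x)$ with $x$ a variable, are
\emph{unselectable}; all others are \emph{selectable}. The algorithm uses a
function $\sel$ that assigns to each clause a set of its hypotheses. This
function must be \emph{admissible}: it picks only selectable facts, and it
picks at least one in $H\Rightarrow\att(x)$ if $H$ contains a selectable
fact. We call $R$ \emph{solved} when $\sel(R)=\emptyset$. The functions
$\simp$ and $\simp'$ used below map a clause to a set of clauses; they are
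defined in Section~\ref{sec:simp}.

\paragraph{Saturation}
The first phase maintains a set of clauses, initially empty. To
\emph{insert} a clause $R$ is to add $\simp(R)$ to this set and then to
remove clauses subsumed by a clause that remains. The phase inserts every
clause of $\cR_0$. Then, until a fixpoint is reached, it inserts the
resolvents $R\circ_{F_0}R'$ of members of the set, for $R$ solved and
$F_0\in\sel(R')$. We write $\cR$ for the final set and $\cR_1$ for its
solved clauses. Since subsumption is transitive,
\begin{equation}\label{eq:sat}
\text{if $R$ is inserted, each clause of $\simp(R)$ is subsumed by one of
$\cR$.}
\end{equation}

\paragraph{Backward Search}
For a fact $G$, the second phase computes
$\reach(G)=\deriv(G\Rightarrow G,\emptyset)$. The value of
$\deriv(R',\cA)$ is given by the first applicable case:
\begin{enumerate}
\item $\emptyset$, if a clause of $\cA$ subsumes $R'$;
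\item $\{R'\}$, if $R'$ is solved;
\item the union of the sets $\deriv(R'',\cA\cup\{R'\})$ over all
$R\in\cR_1$, $F_0\in\sel(R')$ with $R\circ_{F_0}R'$ defined, and
$R''\in\simp'(R\circ_{F_0}R')$.
\end{enumerate}

\paragraph{The Solver}
The user supplies a set $\Fnot$ of facts, the \emph{secrecy assumptions}.
On a query $F$, the solver runs the saturation, and raises an error if
$\reach(G)\neq\emptyset$ for some $G\in\Fnot$. Otherwise its result is
$\solve_{P'_0,\Init}(F)=\reach(F)$. We say that it \emph{returns} when these
computations terminate without error.

\subsection{Simplification Steps}\label{sec:simp}

A \emph{data constructor} is a public constructor that has a public
projection for each argument. Simplification is made of six kinds of steps,
in which $f$ is a data constructor.
\begin{enumerate}
\item[S1.] Replace a hypothesis $\att(f(p_1,\ldots,p_n))$ with the
hypotheses $\att(p_1)$, \ldots, $\att(p_n)$.
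\item[S2.] Replace $H\Rightarrow\att(f(p_1,\ldots,p_n))$ with the $n$
clauses $H\Rightarrow\att(p_k)$.
\item[S3.] Replace $H\wedge H'\Rightarrow C$ with $H'\Rightarrow C$, if
some $\tau$ sends the facts of $H$ into $H'$ and fixes the variables of
$H'$ and $C$. This includes the removal of duplicate hypotheses.
\item[S4.] Delete a clause in which some hypothesis is an instance of a
fact of $\Fnot$.
\item[S5.] Delete a clause whose conclusion is one of its hypotheses.
\item[S6.] Remove a hypothesis $\att(x)$ if $x$ occurs nowhere else in the
clause.
\end{enumerate}
The function $\simp$ first applies S1 and S2 exhaustively, except that it
does not apply them to the clauses (Rf) of data constructors or to the
clauses (Rg) of their projections. It then applies S3, S4, S5, and S6, in
this order. How far S3 goes beyond duplicates is a user setting, which does
not matter here. The function $\simp'$ does the same without S2 and S5.

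\subsection{Soundness}\label{sec:sound}

Fix a query $F$ on which the solver returns. The two lemmas of this section
are proved in Appendix~\ref{app:solve}. The first says that, with solved
clauses, a tuple can be obtained only by assembling its components.

\begin{lemma}[Data constructors]\label{lem:data}
For every data constructor $f$, its clause \textup{(Rf)} belongs to
$\cR_1$. No other clause of $\cR_1$ has a conclusion with an instance of the
form $\att(f(p_1,\ldots,p_n))$.
\end{lemma}

Next we put the work of both phases into one set. For $G\in\Fnot\cup\{F\}$,
let $\goal_G(C)$ be the fact $C$ with its predicate replaced by a new copy
reserved for $G$. To \emph{mark} $H\Rightarrow C$ with $G$ is to replace it
with $H\Rightarrow\goal_G(C)$, keeping the same selected hypotheses. Let
$\cS$ consist of
\begin{itemize}
\item the clauses of $\cR$;
\item for each $G\in\Fnot\cup\{F\}$, the clauses $R'$, marked with $G$, for
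which the computation of $\reach(G)$ makes a call $\deriv(R',\cA)$ that
falls in case~2 or~3.
\end{itemize}
Thus $\cS$ contains $G\Rightarrow\goal_G(G)$ for each such $G$. Its solved
clauses are those of $\cR_1$ and those of the sets $\reach(G)$, marked with
$G$.

Given a set $\Fme$ of closed $\mev$ facts, let $\cM$ be the least
interpretation that contains $\Fme$ and satisfies the \emph{solved} clauses
of $\cS$. So each fact of $\cM\setminus\Fme$ is $\sigma C$ for some solved
clause $H\Rightarrow C$ of $\cS$ with $\sigma H\subseteq\cM$. This has two
consequences.
\begin{enumerate}
\item[M1.] The $\mev$ facts of $\cM$ are those of $\Fme$. Indeed, no initial
clause concludes such a fact, and resolution and simplification preserve
the predicate of the conclusion.
\item[M2.] For $G\in\Fnot$, no fact $\goal_G(C)$ is in $\cM$, because
$\reach(G)=\emptyset$.
\end{enumerate}

\begin{lemma}[The solved clauses generate a model]\label{lem:model}
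For every $\Fme$, the interpretation $\cM$ satisfies all clauses of
$\cS\cup\cR_0$.
\end{lemma}

We can now prove Theorem~2 of~\cite{B08}.

\begin{theorem}[Main theorem]\label{th:main}
Let $\cT$ be a trace of a closed process $P_0$ against an
$\Init$-adversary, and let $F$ be a query on which the solver returns.
Every instance $F'$ of $F$ satisfied by $\cT$ can be written $\sigma C$,
where $H\Rightarrow C$ is a clause of $\solve_{P'_0,\Init}(F)$ and $\cT$
satisfies $\ev(p)$ for each $\mev(p)$ in $\sigma H$.
\end{theorem}

\begin{proof}
Take $\Fme=\{\mev(p)\mid\cT\text{ satisfies }\ev(p)\}$. By
Lemma~\ref{lem:model}, $\cM$ satisfies $\cR_0$, so $F'\in\cM$ by
Lemma~\ref{lem:trace}. By Lemma~\ref{lem:model} again, $\cM$ satisfies
$F\Rightarrow\goal_F(F)$, so $\goal_F(F')\in\cM$. Hence there are a solved
clause $H\Rightarrow\goal_F(C)$ of $\cS$ and a substitution $\sigma$ with
$\sigma C=F'$ and $\sigma H\subseteq\cM$. The clause $H\Rightarrow C$
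belongs to $\reach(F)$, and by M1 the $\mev$ facts of $\sigma H$ belong to
$\Fme$.
\end{proof}

\begin{remark}
For $c\in\Init$, one may write $\att(p)$ in place of $\mess(c[\,],p)$ in
$\tr{P'_0}$ before running the solver~\cite{B08}. The proof covers this
variant, since an interpretation that satisfies (Init), (Rl), and (Rs)
contains one of these facts exactly when it contains the other.
\end{remark}

\section{Application to Correspondences}\label{sec:corresp}

The criterion for non-injective correspondences~\cite[Theorem~3]{B08}
follows as it does in the original paper.

\begin{corollary}
Let $F_j$ be facts and $p_{jk}$ be patterns, for $1\le j\le m$ and
$1\le k\le l_j$. Suppose that the solver returns on $F$, and that each
returned clause has the form
\[H\wedge\mev(\tau p_{j1})\wedge\cdots\wedge\mev(\tau p_{jl_j})
  \Rightarrow\tau F_j\]
for some $H$, $j$, and $\tau$. If a trace of $P_0$ against an
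$\Init$-adversary satisfies an instance $F'$ of $F$, then there are $j$ and
$\sigma'$ such that $F'=\sigma'F_j$ and the trace satisfies
$\ev(\sigma'p_{jk})$ for all $k\le l_j$.
\end{corollary}

\begin{proof}
Take the clause and the substitution $\sigma$ given by
Theorem~\ref{th:main}, and let $\sigma'=\sigma\tau$.
\end{proof}

\section{Conclusion}\label{sec:concl}

When the solver returns, its solved clauses and the events of a trace
generate a model of the initial clauses, and this model contains the facts
of the trace. The main theorem of~\cite{B08} is a direct consequence.
Saturation, backward search, and the check of the secrecy assumptions are
justified by the same argument: a false clause of least cost would have a
cheaper false resolvent.

\begin{thebibliography}{99}

\bibitem{AB05} M.~Abadi and B.~Blanchet.
Analyzing security protocols with secrecy types and logic programs.
\emph{Journal of the ACM}, 52(1):102--146, 2005.

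\bibitem{BG01} L.~Bachmair and H.~Ganzinger.
Resolution theorem proving.
In \emph{Handbook of Automated Reasoning}, volume~1, chapter~2.
North-Holland, 2001.

\bibitem{B08} B.~Blanchet.
Automatic verification of correspondences for security protocols.
arXiv:0802.3444, 2008; \emph{Journal of Computer Security},
17(4):363--434, 2009. Result numbers refer to the arXiv version.

\bibitem{B22} B.~Blanchet.
The security protocol verifier ProVerif and its Horn clause resolution
algorithm. \emph{EPTCS}, 373:14--22, 2022. arXiv:2211.12227.

\bibitem{BCC22} B.~Blanchet, V.~Cheval, and V.~Cortier.
ProVerif with lemmas, induction, fast subsumption, and much more.
In \emph{IEEE Symposium on Security and Privacy}, 2022.

\bibitem{CMR23} V.~Cheval, J.~Moreira, and M.~Ryan.
Automatic verification of transparency protocols (extended version).
arXiv:2303.04500, 2023.

\bibitem{N95} H.~de~Nivelle.
\emph{Ordering Refinements of Resolution}.
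PhD thesis, Technische Universiteit Delft, 1995.

\bibitem{DY83} D.~Dolev and A.~C. Yao.
On the security of public key protocols.
\emph{IEEE Transactions on Information Theory}, 29(2):198--208, 1983.

\bibitem{GL10} J.~Goubault-Larrecq.
Finite models for formal security proofs.
\emph{Journal of Computer Security}, 18(6), 2010.

\bibitem{G69} C.~Green.
Theorem-proving by resolution as a basis for question-answering systems.
In \emph{Machine Intelligence 4}, 1969.

\bibitem{L97} C.~Lynch.
Oriented equational logic programming is complete.
\emph{Journal of Symbolic Computation}, 1997.

\bibitem{S01} P.~Selinger.
Models for an adversary-centric protocol logic.
In \emph{Workshop on Logical Aspects of Cryptographic Protocol
Verification}, 2001.

\bibitem{W99} C.~Weidenbach.
Towards an automatic analysis of security protocols in first-order logic.
In \emph{16th International Conference on Automated Deduction}, 1999.

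\bibitem{WL93} T.~Y.~C. Woo and S.~S. Lam.
A semantic model for authentication protocols.
In \emph{IEEE Symposium on Research in Security and Privacy},
pages 178--194, 1993.

\end{thebibliography}

\appendix
\section*{Appendices}

\section{Correctness of the Clauses}\label{app:clauses}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
We show that every pair $(\rho,H)$ met while computing $\tr{P}$ has the
following property:
\begin{quote}
if $\sigma$ is closed and $\sigma H\subseteq I$, then
$\att(\sigma\rho(u))\in I$ for every name or ordinary variable $u$ in
$\dom(\rho)$.
\end{quote}
By (Rf), the property extends from such $u$ to the terms of $P$ built on
them. It holds initially by assumption~2, and enlarging $H$ preserves it.
Only three constructs add a name or an ordinary variable to $\rho$.
\begin{itemize}
\item At a restriction, $\sigma\rho(\ell)$ is a closed instance of $\ell$,
so assumption~2 applies.
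\item At an input $M(x)$, the set $I$ contains the new hypothesis
$\mess(\sigma\rho(M),\sigma x)$. It also contains $\att(\sigma\rho(M))$, so
it contains $\att(\sigma x)$ by (Rl).
\item At a destructor, suppose that $\sigma\mu H\subseteq I$. The property
of $(\rho,H)$, applied to $\sigma\mu$, handles the old names and variables.
It also gives $\att(\sigma\mu N_k)=\att(\sigma\mu\rho(M_k))\in I$ for all
$k$. So $\att(\sigma\mu N)\in I$ by (Rg).
\end{itemize}
The clause produced at an output now holds in $I$ by (Rs), and the clause
produced at an event holds by assumption~3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
The interpretation $I$ satisfies $\tr{P'_0}$ by hypothesis. It satisfies
$\tr{Q'}$ by Lemma~\ref{lem:open}, whose assumption~2 follows from (Init)
and (Rn).

Let $E'$ be the final map of $\cT$. We show by induction along $\cT$ that
every running process can be written $\theta P$, with $P$ a subprocess of
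$P'_0$ or $Q'$, in such a way that
\begin{equation}\label{eq:inv}
I\text{ satisfies }\tr{P}\rho H,\qquad \sigma H\subseteq I,\qquad
\sigma\rho=E'\theta
\end{equation}
for some $\rho$, $H$, and closed $\sigma$. Here $\theta$ and $\rho$ are
defined on the names and variables in scope at $P$, and $\theta$ gives
their run-time values: names, closed terms, and session constants. The last
equality extends to terms and labels. Along the way we show that $I$
contains the $\mess$ or $\ev$ fact of each step.

For the two initial processes, take $\theta$ to be the identity on their
free names, $\rho(a)=a[\,]$, and $H=\emptyset$. At each step we let $\rho$
and $H$ evolve as in the translation, which preserves the first part
of~\eqref{eq:inv}. It remains to update $\theta$ and $\sigma$. We will change
$\sigma$ only on variables that do not occur in the old $H$ or in the image
of the old $\rho$.
\begin{itemize}
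\item (Nil), (Par), (Destr~2). Nothing changes.

\item (Repl). For the new copy, set $\theta i=\sigma i=\lambda$.

\item (Res). Set $\theta a=a'$. Since $E'$ extends the current map $E$, we
have $E'(a')=E(\theta\ell)=E'(\theta\ell)=\sigma\rho(\ell)$, as required.

\item (Event). Let $p=E'(\theta M)=\sigma\rho(M)$. The clause
$H\Rightarrow\ev(\rho(M))$ gives $\ev(p)\in I$. Since $\cT$ satisfies
$\ev(p)$, the new hypothesis $\mev(p)$ is in $I$.

\item (I/O), sending $L$ on $K$. By~\eqref{eq:inv} for the sender, the
clause of its output gives $\mess(E'(K),E'(L))\in I$. Its continuation
keeps the same data. For the receiver $\theta(M(x).P)$, we have
$\theta M=K$. Set $\theta x=L$ and $\sigma x=E'(L)$. Then $\sigma$ sends the
new hypothesis $\mess(\rho(M),x)$ to the fact just obtained.

\item (Destr~1). There are a rule $g(N_1,\ldots,N_n)\to N$ and a
substitution $\tau$ such that $\theta M_k=\tau N_k$ for all $k$ and the
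result is $\tau N$. Set $\sigma=E'\tau$ on the variables of the rule. As
the rule contains no names, $\sigma N=E'(\tau N)$ and
$\sigma N_k=E'(\theta M_k)=\sigma\rho(M_k)$. So the most general unifier
$\mu$ used by the translation exists, and $\sigma\mu=\sigma$. With
$\theta x=\tau N$, condition~\eqref{eq:inv} holds for
$(\mu\rho)[x\mapsto\mu N]$ and $\mu H$.
\end{itemize}
Finally, if $\cT$ satisfies $\att(p)$, then it satisfies $\mess(c[\,],p)$
for some $c\in\Init$. This fact is in $I$, so $\att(p)\in I$ by (Init) and
(Rl).
\end{proof}

\section{Correctness of the Solving Algorithm}\label{app:solve}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
We first show that no clause of $\cR_1$ concludes $\att(x)$ for a variable
$x$. Call a closed pattern \emph{clean} if it is built with constructors
from patterns $a[\ldots]$, whose arguments may be arbitrary. So
$f(p_1,\ldots,p_n)$ is clean exactly when all the $p_k$ are, $b_0[\lambda]$
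is clean, and $\lambda$ is not. Let $J$ consist of all closed facts except
the facts $\att(p)$ and $\mess(p',p)$ in which $p$ is not clean.

Clearly $J$ satisfies (Init), (Rn), (Rl), (Rs), and (Rf) for all
constructors. It satisfies (Rg) for all destructors, because the rules have
no names and the variables on their right occur on their left. By
Lemma~\ref{lem:open}, it also satisfies $\tr{P'_0}$, hence $\cR_0$.
Resolution preserves truth in $J$, and so does simplification. For S1 and
S2 this is the property of $f(p_1,\ldots,p_n)$ noted above. For S3,
instantiate the old clause by $\tau$, and for S6, give $x$ a clean value.
Therefore $J$ satisfies $\cR_1$.

Suppose that $\cR_1$ contains $H\Rightarrow\att(x)$. By admissibility, $H$
consists of $\mev$ facts and facts $\att(y)$ with $y$ a variable. By S5,
none of these $y$ is $x$. Mapping $x$ to $\lambda$ and all other variables
to $b_0[\lambda]$ then falsifies the clause in $J$, a contradiction.

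So a clause of $\cR_1$ whose conclusion has an instance $\att(f(\ldots))$
has a conclusion of this form itself. It was produced by $\simp$, and after
S1 and S2 the only such clause is (Rf). The later steps change no
conclusion. They remove no hypothesis of (Rf), because its hypotheses are
distinct and all its variables occur in its conclusion. This proves the
second claim.

For the first claim, $\simp$ leaves (Rf) unchanged unless S4 deletes it.
That would require some $G=\att(y)$ in $\Fnot$. But then $G\Rightarrow G$
would be solved, so $\reach(G)\ne\emptyset$, and the solver would have
raised an error. By~\eqref{eq:sat}, some clause of $\cR$ thus subsumes
(Rf). Its hypotheses all have the form $\att(y)$, so it is solved, and by
the second claim it is (Rf).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
The facts of $\cM$ are those that have a finite derivation tree, in which
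each node is a fact of $\Fme$ or follows from its children by a closed
instance of a solved clause of $\cS$. For a closed fact $A$, let $w(A)$ be
the least number of nodes of such a tree, and let $w(A)=\infty$ if
$A\notin\cM$. Extend $w$ to multisets by summation. By
Lemma~\ref{lem:data}, for every data constructor $f$,
\begin{equation}\label{eq:data}
w(\att(f(p_1,\ldots,p_n)))=1+\sum_{k=1}^n w(\att(p_k)).
\end{equation}
Define the cost of falsifying a clause, and the least such cost in $\cS$,
by
\[d(H\Rightarrow C)=\min\{w(\sigma H)\mid
   \sigma\text{ closed},\ \sigma C\notin\cM\},
\qquad \delta=\min_{R\in\cS}d(R),\]
with $\min\emptyset=\infty$. Then $\cM$ satisfies $R$ exactly when
$d(R)=\infty$. Since subsumption uses multiset inclusion,
\begin{equation}\label{eq:sub}
d(R_1)\le d(R_2)\quad\text{whenever $R_1$ subsumes $R_2$.}
\end{equation}
Call a clause \emph{absorbed} if finitely many steps S1--S6 turn it into a
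set of clauses each of which is subsumed by a clause of $\cS$.

\medskip\noindent\emph{1. An absorbed clause $R$ has $d(R)\ge\delta$.}
We use induction on the number of steps. If there is none,
apply~\eqref{eq:sub}. Otherwise, the clauses produced by the first step
have cost at least $\delta$, and we consider that step.
\begin{itemize}
\item S1 does not increase $d$, by~\eqref{eq:data}. Neither do S3 and S6,
by~\eqref{eq:sub}.
\item For S2, equation~\eqref{eq:data} shows that a substitution that
falsifies $R$ falsifies one of the new clauses, which has the same
hypotheses.
\item For S5, $d(R)=\infty$.
\item For S4, a hypothesis of $R$ is an instance of some $G\in\Fnot$. By
M2, no closed instance of $\goal_G(G)$ is in $\cM$. Hence
$d(R)\ge d(G\Rightarrow\goal_G(G))\ge\delta$.
\end{itemize}

\noindent\emph{2. The initial clauses are absorbed, and so is every
resolvent $R\circ_{F_0}R'$ with $R\in\cR_1$, $R'\in\cS$, and
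$F_0\in\sel(R')$.}
For the initial clauses, and for $R'\in\cR$, this is~\eqref{eq:sat}, since
saturation has reached a fixpoint. Otherwise $R'$ is the marked form of a
clause whose call fell in case~3. Marking commutes with resolution, with
the steps of $\simp'$, and with subsumption, so we may ignore the mark. The
search calls $\deriv$ on each clause $R''$ of $\simp'(R\circ_{F_0}R')$. If
this call falls in case~2 or~3, then $R''$ is in $\cS$. If it falls in
case~1, then $R''$ is subsumed by the clause of an enclosing call, and that
clause is in $\cS$.

\medskip\noindent\emph{3. We have $\delta=\infty$.}
Suppose not. Choose $R'=(H'\Rightarrow C')$ in $\cS$ and a closed $\sigma$
with $\sigma C'\notin\cM$ and $w(\sigma H')=\delta$. Since $\cM$ satisfies
the solved clauses, there is some $F_0\in\sel(R')$. The fact $\sigma F_0$
belongs to $\cM$, and it is neither an $\mev$ fact nor a $\goal$ fact. So a
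smallest derivation of it ends with a clause $R=(H\Rightarrow C)$ of
$\cR_1$. After renaming $R$ apart from $R'$, we can choose the values of
$\sigma$ on the variables of $R$ so that
\[\sigma C=\sigma F_0\qquad\text{and}\qquad w(\sigma H)=w(\sigma F_0)-1.\]
Thus $R\circ_{F_0}R'$ is defined. Its instance under $\sigma$ has the
conclusion $\sigma C'\notin\cM$, and its hypotheses are those of $\sigma H'$
with one occurrence of $\sigma F_0$ replaced by $\sigma H$. Hence
$d(R\circ_{F_0}R')\le\delta-1$, which contradicts points~1 and~2.

\medskip
By point~3, $\cM$ satisfies $\cS$. By points~1 and~2, every initial clause
then has infinite cost, so $\cM$ satisfies $\cR_0$ as well.
\end{proof}

\end{document}
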